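# Orthogonalization for Heavy-Tailed ICA at the Gaussian Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In independent component analysis (ICA) one observes samples of $X=AS$, where $S\in\mathbb R^n$ has independent coordinates. The usual first step is to find a matrix $B$ such that $BA$ has nearly orthogonal columns. Anderson, Goyal, Nandi and Rademacher proved that the empirical covariance matrix accomplishes this with $(n/\epsilon)^{O(1/\gamma)}$ samples when the sources have bounded $(1+\gamma)$-moments. We determine the sample complexity of this step in terms of $n$ and $\epsilon$, with no moment assumption.

(1) A reweighted covariance matrix, computed by a classical fixed-point iteration, orthogonalizes to relative spectral error $\epsilon$ from $O(n/\epsilon^2)$ samples. The sources need not share a distribution, and their tails are unrestricted. No algorithm does better, even for Gaussian sources.

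(2) The unweighted covariance matrix also works without moments, but its worst-case sample complexity is $\Theta(n^2/(\epsilon^2\delta))$, where $\delta$ is the failure probability. The lower bound holds already for sources of bounded variance.

## 1 Introduction

An *ICA model* is a random vector $X=AS$, where $A\in\mathbb R^{n\times n}$ is invertible and the coordinates of $S$, the *sources*, are independent. Many algorithms for recovering $A$ first *orthogonalize*: they find $B$ for which $(BA)^TBA$ is close to diagonal. With light tails, the inverse square root of the empirical covariance matrix does this from $O(n/\epsilon^2)$ samples. With heavy tails the covariance may not exist, and a single sample can dominate its empirical version.

Chen and Bickel [CB05] showed that whitening remains valid in certain heavy-tailed models. Anderson, Goyal, Nandi and Rademacher [AGNR15] gave a polynomial-time orthogonalizer, based on the centroid body, for sources with $1+\gamma$ moments. The main theorem of their later paper [AGNR17] concerns the empirical covariance matrix itself. It assumes symmetric sources with

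(a) $\mathbb E|S_i|^{1+\gamma}\le M$ for some $\gamma\in(0,1)$, (b) $\mathbb E|S_i|=1$, (c) $\Pr(|S_i|\ge t)\ge p$.

It concludes that $\|(BA)^TBA-D\|\le\epsilon$ for some diagonal $D$. For fixed $M,p,t$, the proof uses on the order of $(n^4/(\epsilon^2\delta))^{3/\gamma}$ samples. The error is absolute, so it says little about angles between columns when $D$ has small entries. The theorem allows entries as small as $N^{-4}$, where $N$ is the sample size.

Robust scatter matrices are a natural alternative, and their use in ICA is well established [TSO07]. The sharp finite-sample results known to us concern other models. For elliptical distributions, Franks and Moitra [FM20] analyzed Tyler's estimator with $O(n\log^2n/\epsilon^2)$ samples, and Lau and Ramachandran [LR25] removed the logarithms. Elliptical data become uniform on a sphere after a linear map and radial normalization, which fails for independent heavy-tailed sources. Romanov, Kur and Nadler [RKN22] treat Tyler's and Maronna's estimators beyond the elliptical case, under light-tail assumptions. Tikhomirov's logarithm-free bound for the empirical covariance [Tik18] needs more than four moments. Li, Lin, Liu, Xie and Zhao [LLL+26] show that when $N$ is proportional to $n$, the sample correlation matrix can have unbounded norm even under finite variance. The cause is *collisions*: samples in which several sources are large at once.

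**Our contributions.** We drop (a) and (b), and we measure the error relative to $D$.

*Orthogonalization via reweighted covariance.* We give a sample $x$ the weight $1/(1+Kx^T\Sigma^{-1}x)$, where $\Sigma$ is the weighted matrix itself and $K\approx\epsilon^{-2}$. Theorem 1 shows that, for fixed $p$ and $\delta$, this orthogonalizes every symmetric model satisfying (c) from $O(n/\epsilon^2)$ samples. The sample size depends on neither $t$ nor $A$. When first moments exist, our lower bound on $D$ does not deteriorate as $\epsilon\to0$.

The estimator is not new. Up to a scalar it is the multivariate $t$ scatter estimator with $N/K-n$ degrees of freedom [Mar76, KT91]. It is also a smooth form of the leverage-score capping of [CLM+15]. Our contribution is the guarantee. The main difficulty is that the diagonal of the estimator need not concentrate, even up to constant factors.

*Limits of orthogonalization.* Theorem 4 gives the sharp worst-case sample complexity of the estimator studied in [AGNR17]. Theorem 5 shows that every algorithm needs $\Omega(n/\epsilon^2)$ samples.

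Our results are theoretical and concern the orthogonalization phase only. We have not optimized constants, and we do not claim that the dependence of Theorem 1 on $p$ and $\delta$ is optimal.

## 2 Preliminaries

As in [AGNR15, AGNR17], we assume that each $S_i$ is symmetric. The general case reduces to this one by subtracting pairs of samples, with (c) imposed on the differences. If a source has no atoms, then (c) holds with $p=1/2$ for some $t>0$.

The samples are $x_k=As_k$, $k\in[N]$, and $s_{ik}$ is coordinate $i$ of $s_k$. The signs of the $s_{ik}$ may be taken uniform, mutually independent, and independent of the magnitudes $|s_{ik}|$.

Norms are Euclidean or spectral. We write $\circ$ for the coordinatewise product, $u_H$ for $u$ with the coordinates outside $H$ set to zero, and $\operatorname{off}(L)=L-\operatorname{diag}(L)$. The symbol $\lesssim$ hides an absolute constant.

**Definition.** An invertible matrix $B$ is an *$\epsilon$-orthogonalizer* if, for some positive diagonal $D$,
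$$(1-\epsilon)D\preceq(BA)^TBA\preceq(1+\epsilon)D.$$

This notion is unchanged by rescaling the sources. For $L$ with positive diagonal, put
$$\omega(L)=\|\operatorname{diag}(L)^{-1/2}\operatorname{off}(L)\operatorname{diag}(L)^{-1/2}\|.$$
If $B=(ALA^T/N)^{-1/2}$, then $(BA)^TBA=NL^{-1}$. Hence, for $\epsilon<1$,
$$\omega(L)\le\epsilon/2\ \Longrightarrow\ B\text{ is an $\epsilon$-orthogonalizer with }D=N\operatorname{diag}(L)^{-1}.\tag{1}$$

We use three standard facts.

**(F1)** If $Y$ is a sum of independent $[0,1]$-valued variables, then $\Pr(Y\ge y)\le(e\,\mathbb EY/y)^y$ for $y>0$, and $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$.

**(F2)** Let $Y_k$ be independent random vectors, and let $\varphi:\mathbb R\to[0,c]$ be $4$-Lipschitz with $\varphi(0)=0$. With probability at least $1-e^{-y}$,
$$\sup_{\|v\|\le2}\sum_k\varphi(\langle v,Y_k\rangle)\lesssim\sup_{\|v\|\le2}\sum_k\mathbb E\varphi(\langle v,Y_k\rangle)+\Big(\sum_k\mathbb E\|Y_k\|^2\Big)^{1/2}+cy.$$
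This combines symmetrization, contraction, and concentration of self-bounding functions [BLM13, Chapters 6 and 11].

**(F3)** Let each $Y_k:\mathbb R^n\to[-e_k,e_k]$ be a ratio of polynomials of degree at most two with positive denominator. Let $\sigma_k$ be independent uniform signs. With probability at least $1-e^{-y}$,
$$\sup_a\Big|\sum_k\sigma_kY_k(a)\Big|\lesssim\sqrt{n+y}\,\Big(\sum_ke_k^2\Big)^{1/2}.$$
Indeed, Warren's bound on sign patterns [War68] shows that the functions $k\mapsto Y_k(a)$ form a VC-subgraph class of dimension $O(n)$. The covering bound [VW96, Theorem 2.6.7] and Dudley's integral control the expectation. The bounded differences inequality gives the tail.

## 3 Orthogonalization via reweighted covariance

> **Subroutine 1: Orthogonalization via reweighted covariance**
>
> **Input:** samples $x_1,\dots,x_N$ and an integer $K$.
>
> **Output:** an approximate orthogonalizer $B$.
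>
> 1. Set $\Sigma=\sum_kx_kx_k^T$.
> 2. Compute $\displaystyle\Sigma'=\sum_k\frac{x_kx_k^T}{1+Kx_k^T\Sigma^{-1}x_k}$.
> 3. If $\Sigma\preceq(1+K^{-1/2})\Sigma'$, return $B=(\Sigma'/N)^{-1/2}$. Otherwise set $\Sigma=\Sigma'$ and go to step 2.

**Theorem 1 (Orthogonalization via reweighted covariance).** *There is an absolute constant $C$ with the following property. Let $X=AS$ be a symmetric ICA model with $\Pr(|S_i|\ge t)\ge p$ for all $i$, where $t,p>0$. Let $\epsilon,\delta\in(0,1/2)$ and*
$$K\ge C\big(\epsilon^{-2}+\log^4(1/\delta)\big),\qquad N\ge CK\big(n+\log(1/\delta)\big)+C(K+\log n)/p.$$
*Then the following hold with probability at least $1-\delta$.*

1. *Subroutine 1 returns an $\epsilon$-orthogonalizer.*
2. *The entries of the associated diagonal matrix $D$ satisfy*
$$d_i\le\frac{48}{pt^2},\qquad\frac1{d_i}\le\frac NK\Big(\frac1N\sum_k|s_{ik}|\Big)^2.$$
3. *The number of iterations is at most $1+2n\sqrt K\log(48R^2/(pt^2))$, where $R=\max_{i,k}|s_{ik}|$.*

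Parts 1 and 2 give $\|(BA)^TBA-D\|\le48\epsilon/(pt^2)$, which is the form of error considered in [AGNR17]. For fixed $p,\delta$ we may take $N/K=O(n)$. Each iteration uses $O(Nn^2)$ arithmetic operations.

*Proof idea.* We first solve the fixed-point equation among diagonal matrices, in source coordinates. This solution depends only on the magnitudes, and it serves as a lower barrier. Starting from it, the iteration increases, and each step halves the off-diagonal error while adding $O(K^{-1/2})$. By uniqueness, the limit is the matrix returned by the subroutine, once the stopping tolerance is absorbed into the weights. The diagonal may move very far during this process. We therefore need an off-diagonal estimate that is uniform over all scalings allowed by the barrier.

### 3.1 Scales of the sources

In this section and Section 5, the hypotheses of Theorem 1 are in force. Put
$$\tau=1/K,\qquad\nu=N/K.$$
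The constant $C$ is chosen last, so $K$ and $\nu/n$ exceed any required absolute constant. For $a\in\mathbb R^n$ define
$$z_k(a)=\frac{a\circ s_k}{\sqrt{1+K\|a\circ s_k\|^2}},\qquad r_i(a)=\sum_kz_{ik}(a)^2.$$
Let $Z(a)$ be the matrix with columns $z_k(a)$. Note that $\|z_k(a)\|^2\le\tau$.

Let $\bar b=\lfloor Np/100\rfloor\ge K+\log n$. For integers $K\le b\le\bar b$, let $a_i(b)$ be the least positive solution $a$ of
$$N\,\mathbb E\min(a^2S_i^2,1/b)=64.$$
A solution exists because the left side is continuous and tends to at least $Np/b\ge100$. For $b>\bar b$ put $a_i(b)=a_i(\bar b)$. These deterministic numbers are nondecreasing in $b$, and
$$\mathbb E\min(a_i(b)^2S_i^2,1/b)\le64/N\qquad(b\ge K).\tag{2}$$

**Lemma 2.** *There is a vector $a^+$, determined by the magnitudes, such that $0\le a_i^+\le a_i(\bar b)$ and:*

1. *$\Pr(a_i^+\ge a_i(b))\le e^{-4b}$ for $K\le b\le\bar b$.*
2. *With probability at least $1-2e^{-4K}$, every $i$ has $r_i(a^+)=2$ and $(a_i^+)^2\le48/(Npt^2)$.*

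*Proof.* On the nonnegative orthant, $r_i$ is nondecreasing in $a_i$ and nonincreasing in the other coordinates. Hence the compact set
$$\mathcal A=\{a:\ 0\le a_i\le a_i(\bar b),\ r_i(a)\le2\text{ for all }i\}$$
is closed under coordinatewise maxima. Let $a^+$ be its greatest element. For each $j$, either $r_j(a^+)=2$ or $a_j^+=a_j(\bar b)$, since otherwise we could increase $a_j^+$.

Fix $i$, and let $a^-$ be the greatest element of $\mathcal A\cap\{a_i=0\}$. It is independent of source $i$, satisfies $a^-\le a^+$, and obeys the same alternative for $j\ne i$.

For $j\ne i$ we have $r_j(a^+)\le r_j(a^-)$. This is clear if $r_j(a^-)=2$. Otherwise $a_j^-=a_j(\bar b)=a_j^+$, and it follows from monotonicity.

With $\phi(y)=y/(1+Ky)$ we have $\sum_jr_j(a)=\sum_k\phi(\|a\circ s_k\|^2)$. Therefore
$$\sum_k\big[\phi(\|a^+\circ s_k\|^2)-\phi(\|a^-\circ s_k\|^2)\big]\le2,$$
and all terms are nonnegative.

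Call $k$ *free* if $\|a^-\circ s_k\|^2\le\tau$. Each other sample contributes at least $\tau/2$ to $\sum_jr_j(a^-)\le2n$. So there are at least $N-4nK\ge N/2$ free samples. For $0\le y\le\tau$ and $w\ge0$,
$$\phi(y+w)-\phi(y)\ge\frac{w}{2(2+Kw)}\ge\frac{\min(w,\tau)}6.$$
It follows that
$$\sum_{k\text{ free}}\min((a_i^+)^2s_{ik}^2,\tau)\le12.\tag{3}$$

The set of free samples is independent of source $i$. Conditionally on it, $\sum_{k\text{ free}}\min(a_i(b)^2s_{ik}^2,1/b)$ has mean at least $32$. By (F1) it exceeds $16$ with probability at least $1-e^{-4b}$, and then (3) forces $a_i^+<a_i(b)$. This proves part 1. Taking $b=\bar b$ shows that all $r_i(a^+)$ equal $2$, except with probability $ne^{-4\bar b}\le e^{-4K}$.

Finally, at least $Np/4>12K$ free samples have $|s_{ik}|\ge t$, except with probability $e^{-Np/16}$. In that case (3) gives $(a_i^+)^2t^2\le48/(Np)$. A union bound over $i$ finishes the proof. ∎

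The following estimate is the technical core of the paper. It is proved in Section 5.

**Proposition 3.** *With probability at least $1-2e^{-\nu}-e^{-K^{1/4}/4}$, simultaneously for all $0\le a\le a^+$ and all $\eta\in[-1,1]^N$,*
$$\Big\|\operatorname{off}\sum_k(1+\eta_k)z_k(a)z_k(a)^T\Big\|\lesssim\sqrt\tau\,\big(1+\|Z(a)\|^2\big)+\frac{\|\eta\|}{\sqrt N}.$$

### 3.2 Proof of Theorem 1

Assume the conclusions of Lemma 2(2) and Proposition 3, which hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

Write $Z(a^+)Z(a^+)^T=2I+E$, where $E$ has zero diagonal. Proposition 3 gives $\|E\|\lesssim\sqrt\tau(3+\|E\|)$, so $\|E\|\le1/2$. In particular, the $s_k$ span $\mathbb R^n$.

For $\kappa\in[1,1+\sqrt\tau]^N$ and $L\succ0$, define
$$\Phi_\kappa(L)=\sum_k\frac{\kappa_ks_ks_k^T}{1+Ks_k^TL^{-1}s_k}.$$
This map preserves the order $\preceq$. Comparing weights shows that for each $L$ and $c>1$ there is $c'<c$ with $\Phi_\kappa(cL)\preceq c'\Phi_\kappa(L)$.

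Consequently there is at most one positive definite fixed point. Indeed, given two fixed points $L,L'$, let $c$ be least with $L\preceq cL'$. If $c>1$, applying $\Phi_\kappa$ gives $L\preceq c'L'$, a contradiction. So $L\preceq L'$, and the reverse inequality follows by symmetry.

*The fixed point is nearly diagonal.* Put $L_0=\operatorname{diag}(a^+)^{-2}$ and $L_{j+1}=\Phi_\kappa(L_j)$. The bound on $E$ gives $L_0\preceq L_1\preceq3L_0$. By induction, $L_j\preceq L_{j+1}\preceq3L_j$. The sequence is bounded by $2\sum_ks_ks_k^T$, so it converges to a fixed point $L^\kappa\succeq L_0$.

Let $\omega_j=\omega(L_j)$, and suppose $\omega_j\le1/10$. Put $a_i=(L_j)_{ii}^{-1/2}\le a_i^+$ and $\Delta=\operatorname{diag}(a)$. Then
$$s_k^TL_j^{-1}s_k=(1+\vartheta_k)\|a\circ s_k\|^2,\qquad|\vartheta_k|\le\frac{\omega_j}{1-\omega_j}.$$
Hence
$$\Delta L_{j+1}\Delta=\sum_k(1+\eta_k)z_k(a)z_k(a)^T,\qquad1+\eta_k=\frac{\kappa_k}{1+\vartheta_kK\|z_k(a)\|^2}.$$
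In particular,
$$|\eta_k|\le2\sqrt\tau+2\omega_jK\|z_k(a)\|^2\le1/2.$$

Since $\Delta L_{j+1}\Delta\preceq3\Delta L_j\Delta\preceq3.3I$, we get $\|Z(a)\|^2\le7$. Thus
$$\sum_k(K\|z_k(a)\|^2)^2\le K\sum_k\|z_k(a)\|^2\le7nK,$$
and so $\|\eta\|/\sqrt N\le2\sqrt\tau+2\omega_j\sqrt{7n/\nu}$. The diagonal entries of $\Delta L_{j+1}\Delta$ are at least $1$. Proposition 3 therefore gives, for an absolute constant $C_0$,
$$\omega_{j+1}\le C_0\sqrt\tau+C_0\sqrt{n/\nu}\,\omega_j\le C_0\sqrt\tau+\omega_j/2.$$
As $\omega_0=0$, induction yields $\omega_j\le2C_0\sqrt\tau\le\min(1/10,\epsilon/2)$ for all $j$. Hence $\omega(L^\kappa)\le\epsilon/2$ for every $\kappa$.

*Termination.* In the coordinates $L=A^{-1}\Sigma A^{-T}$, the subroutine iterates $\Phi_{\mathbf1}$ from $\sum_ks_ks_k^T$. This starting matrix dominates every value of $\Phi_{\mathbf1}$. So the iterates decrease and remain above $L^{\mathbf1}\succeq L_0$.

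Each nonfinal iteration divides the determinant by at least $1+\sqrt\tau$. The initial determinant is at most $(NR^2)^n$, and $\det L_0\ge(Npt^2/48)^n$. This proves part 3.

*The output.* At termination, $\Sigma'\preceq\Sigma\preceq(1+\sqrt\tau)\Sigma'$. Therefore
$$\kappa_k:=\frac{1+Kx_k^T\Sigma'^{-1}x_k}{1+Kx_k^T\Sigma^{-1}x_k}\in[1,1+\sqrt\tau].$$
The matrix $L=A^{-1}\Sigma'A^{-T}$ is an exact fixed point of $\Phi_\kappa$, so $L=L^\kappa$. Part 1 follows from (1), with
$$d_i=N/L_{ii}\le N(a_i^+)^2\le48/(pt^2).$$
Finally, $s_k^TL^{-1}s_k\ge s_{ik}^2/L_{ii}$ by Cauchy–Schwarz. Thus
$$L_{ii}\le\sum_k\frac{2s_{ik}^2}{1+Ks_{ik}^2/L_{ii}}\le\sqrt{L_{ii}/K}\,\sum_k|s_{ik}|,$$
which completes part 2. ∎

## 4 Limits of orthogonalization

### 4.1 The empirical covariance matrix

The upper bound below uses the classical second-moment calculation for a sample correlation, which goes back to Pitman [Pit37]. The lower bound is a finite-sample instance of the collision phenomenon studied in [LLL+26].

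**Theorem 4.** *Let $B=(N^{-1}\sum_kx_kx_k^T)^{-1/2}$ and $\epsilon\in(0,1)$. Say that $B$ fails if it is undefined or is not an $\epsilon$-orthogonalizer.*

1. *For symmetric sources with $\Pr(S_i\ne0)\ge p$, the failure probability is at most $4n^2/(\epsilon^2N)+ne^{-Np}$.*
2. *Let $n\ge2$, $\epsilon\le1/120$ and $N\ge1/\epsilon$. There are symmetric sources with $|S_i|\ge1$ and $\mathbb ES_i^2\le2$ for which the failure probability is at least $\frac14\big(1-e^{-n^2/(225\epsilon^2N)}\big)$.*

After normalization, the sources in part 2 satisfy (a)–(c) with absolute constants.

*Proof.* Let $L=\sum_ks_ks_k^T$.

For part 1, put $y_{ik}=s_{ik}/\sqrt{L_{ii}}$, with $0/0=0$. Independence, symmetry and exchangeability give, for $i\ne j$,
$$\mathbb E\Big(\sum_ky_{ik}y_{jk}\Big)^2=\sum_k\mathbb Ey_{ik}^2\,\mathbb Ey_{jk}^2\le1/N.$$
All $L_{ii}$ are positive except with probability $ne^{-Np}$. Bound $\omega(L)$ by the corresponding Frobenius norm, then apply Markov's inequality and (1).

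For part 2, first observe that an $\epsilon$-orthogonalizer forces $|L_{ij}|\le\epsilon\sqrt{L_{ii}L_{jj}}$ for $i\ne j$. Indeed, after rescaling the sources, $L$ has condition number at most $(1+\epsilon)/(1-\epsilon)$. Now compare its quadratic form on the two vectors $\mathbf e_i/\sqrt{L_{ii}}\pm\mathbf e_j/\sqrt{L_{jj}}$, which have equal length.

Put $r=1/(3\epsilon)\ge40$. Let $|S_i|=\sqrt{N/r}$ with probability $r/N$, an outcome we call a spike, and let $|S_i|=1$ otherwise. Call a source typical if it has between $r/2$ and $3r/2$ spikes. By Chebyshev's inequality, each source is typical with probability at least $9/10$. So with probability at least $1/2$ there are $n'\ge4n/5$ typical sources.

Given the spike counts, the spike locations are independent uniform subsets of $[N]$. Those of the typical sources are pairwise disjoint with probability at most
$$\prod_{l<n'}e^{-lr^2/(4N)}\le e^{-n^2r^2/(25N)}.$$
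If typical sources $i,j$ share a spike, then $|L_{ij}|\ge N/r$ with probability at least $1/2$ over the signs. Since $L_{ii},L_{jj}\le5N/2$, their correlation is then at least $2/(5r)>\epsilon$. ∎

### 4.2 Arbitrary algorithms

Gaussian sources do not determine $A$, but they can be orthogonalized. After normalization they satisfy (a)–(c).

**Theorem 5.** *Let $n$ be sufficiently large and $\epsilon$ sufficiently small. Suppose that, for standard Gaussian $S$ and every invertible $A$, an algorithm returns an $\epsilon$-orthogonalizer from $N$ samples with probability at least $9/10$. Then $N\gtrsim n/\epsilon^2$.*

*Proof.* Let $m\in(n/2,n]$ be a power of two, and let $O$ be an orthogonal Hadamard matrix of order $m$. For unit $v\in\mathbb R^m$ put $\Sigma_v=I+30\epsilon vv^T$. The mixing matrices $\Sigma_v^{1/2}\oplus I$ and $\Sigma_v^{1/2}O\oplus I$ give the same law of $X$. With probability at least $4/5$, the output $B$ is therefore valid for both.

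Let $G$ be the leading $m\times m$ block of $B^TB$, and let $W=\Sigma_v^{1/2}G\Sigma_v^{1/2}$. On this event, $W$ is within factors $1\pm\epsilon$ of a diagonal matrix. It is also within these factors of $OD'O^T$ for some diagonal $D'$. Since $OD'O^T$ has constant diagonal, $W$ has condition number at most $\chi=((1+\epsilon)/(1-\epsilon))^3$.

One matrix $G$ cannot have this property for both $v$ and $v'$ if $|\langle v,v'\rangle|\le1/2$. Otherwise the ratio $w^T\Sigma_{v'}w/w^T\Sigma_vw$ would vary with $w$ by a factor of at most $\chi^2\le1+13\epsilon$. But this ratio is below $1$ at $w=v$ and at least $1+15\epsilon$ at $w=v'$.

Thus $B$ identifies $v$, with probability at least $4/5$, within a packing of $e^{\Omega(m)}$ unit vectors. Each $\mathcal N(0,\Sigma_v)$ has Kullback–Leibler divergence $O(\epsilon^2)$ from $\mathcal N(0,I)$. Fano's inequality gives $N\epsilon^2\gtrsim m$. ∎

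## 5 The off-diagonal estimate, without logarithms

We first describe the proof of Proposition 3 informally. A random partition $(P,Q)$ of the sources reduces it to bounding $\sum_k(1+\eta_k)f_kg_k$, where
$$f_k=\langle u,z_k(a)\rangle,\qquad g_k=\langle v,z_k(a)\rangle,\tag{4}$$
and $u,v$ are unit vectors supported on $P,Q$ respectively. We separate the terms by size, in the spirit of the light and heavy pairs used for sparse random graphs [FKS89, FO05, LLV17].

Small products concentrate well enough for a union bound over a grid. For intermediate products, the larger factor can be described by a short list of samples, using the perceptron argument [Nov62].

The largest products need more care, because a constant loss at each magnitude would add up to $\log N$. We use one greedy approximation for all magnitudes, so that the description lengths share a single bounded budget. Maurey's sampling method [Pis81] then converts these descriptions into events involving the two independent groups of sources. Random rounding, in the manner of [Liv21], joins the three ranges.

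### 5.1 Formal argument

Let $b_i$ be the least integer $b\ge K$ with $a_i^+\le a_i(b)$, and put $\bar a_i=a_i(b_i)$. These are functions of the magnitudes. By Lemma 2, $\Pr(b_i>b)\le e^{-4b}$ for all $b\ge K$.

For an integer $h\ge K$, put $b^h=(\max(b_i,h))_{i\le n}$. Let $\mathcal B_h$ be the set of integer vectors $\beta$ with all $\beta_i\ge h$ and $\sum_i(\beta_i-h)\le Ne^{-h}$. With $w=\lfloor Ne^{-h}\rfloor$,
$$\log|\mathcal B_h|=\log\binom{n+w}{w}\le Ne^{-h}(h+2)\le Ne^{-h/2}.\tag{5}$$
Call sample $k$ *$h$-good* if
$$\sum_{i:\,b_i>h}\min(b_i\bar a_i^2s_{ik}^2,1)<1\quad\text{and}\quad\sum_i\min(a_i(h)^2s_{ik}^2,1/h)\le\max(\tau,h^{-3/4}).\tag{6}$$

**Lemma 6.** *With probability at least $1-e^{-K^{1/4}/3}$, for every $h\ge K$ we have $b^h\in\mathcal B_h$, and at most $Ne^{-h^{1/4}/2}$ samples are not $h$-good.*

We denote this event by $\mathcal E$.

*Proof.* Since $\mathbb E\sum_i(b_i-h)_+\le2ne^{-4h}$, Markov's inequality gives $\Pr(b^h\notin\mathcal B_h)\le e^{-3h}$.

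By (2), the variable $\sum_k\min(b\,a_i(b)^2s_{ik}^2,1)$ has second moment at most $(65b)^2$. By Cauchy–Schwarz, the expected number of samples violating the first condition in (6) is at most
$$n\sum_{b>h}65b\,e^{-2(b-1)}\le Ne^{-h}.$$
The sum in the second condition has mean at most $64n/N\le\tau/e^2$. By (F1), each sample violates that condition with probability at most $e^{-h^{1/4}}$. Apply Markov's inequality to the total number of violations, and sum over $h\ge K$. ∎

**Lemma 7 (Large products).** *Fix a partition $(P,Q)$ of $[n]$. There is an event of probability at least $1-e^{-\sqrt K}$ on whose intersection with $\mathcal E$ the following holds. For all $0\le a\le a^+$, all $u,v$ as in (4), and all $I\subseteq[N]$,*
$$\sum_{k\in I}|f_kg_k|\lesssim\sqrt\tau+\big(\tau+K^{100}|I|/N\big)^{1/2}\|Z(a)\|.$$

*Proof.* A *level* is an integer $j\ge1$ with $\Lambda_j:=N/4^j\ge K^{100}$. For each level put
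$$\theta_j=2^{-j}\sqrt\tau,\qquad h_j=\lceil\Lambda_j^{1/10}\rceil,\qquad H_k^j=\{i:a_i(h_j)^2s_{ik}^2>1/h_j\}.$$
Let $T_k^j$ be the restriction of $\bar a\circ s_k$ to the complement of $H_k^j$. For a vector $\beta$ write
$$q_{ik}^\beta=\min(a_i(\beta_i)^2s_{ik}^2,1/\beta_i).$$
If $k$ is $h_j$-good, then (6) gives
$$|H_k^j|\le h_j,\qquad(T_{ik}^j)^2\le q_{ik}^{\,b^{h_j}},\qquad\|T_k^j\|^2\le2\tau.\tag{7}$$
Put $u'_i=u_ia_i/\bar a_i$, and define $v'$ likewise. Both vectors have norm at most $1$. Moreover,
$$|f_k|\le\sqrt\tau\,\|u_{H_k^j}\|+|\langle u',T_k^j\rangle|,\tag{8}$$
and the same holds for $g_k$ with $v,v'$.

*Step 1: greedy approximation.* Start with $J=\emptyset$ and $\hat u=\hat v=0$. Process the levels in increasing order. At level $j$, make the following moves, using $h_j$-good samples $k$, until none applies.

- If $\sqrt\tau\|u_{H_k^j\setminus J}\|$ or $\sqrt\tau\|v_{H_k^j\setminus J}\|$ exceeds $\theta_j/4$, add $H_k^j$ to $J$.
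- If $|\langle u'-\hat u,T_k^j\rangle|>\theta_j/4$, add $\pm\frac{\theta_j}{8\tau}(T_k^j)_P$ to $\hat u$, with the sign of this inner product.
- Do the same for $v',\hat v$, with $Q$ in place of $P$.

There are five types of move, counting signs. The potential
$$\|u_{J^c}\|^2+\|v_{J^c}\|^2+\|u'-\hat u\|^2+\|v'-\hat v\|^2$$
starts at no more than $4$, and none of its terms ever increases. In particular $\|\hat u\|,\|\hat v\|\le2$.

By (7), each move at level $j$ lowers the potential by at least $4^{-j}/32$. So there are at most $128\cdot4^j$ moves at level $j$. If $m_j$ is the number of moves at levels up to $j$, then
$$\sum_j4^{-j}m_j\lesssim1.\tag{9}$$
At the end of level $j$, we have $|J|\le\sum_{l\le j}128\cdot4^lh_l\le400\cdot4^jh_j$.

*Step 2: two events.* Fix $j$, and omit it from $\Lambda,\theta,h,H_k,T_k$. Put $\ell=4\log\Lambda$ and $\alpha=\theta^2/(16\ell)$. Fix an integer
$$m\ge4^j\Lambda^{-1/20}+\sqrt K.\tag{10}$$
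Then $N/m\le\Lambda^{21/20}$, so $\binom{N+m}{m}\le\Lambda^{1.1m}$.

A *record* is a multiset of at most $m$ triples (sample, level $l\le j$, type of move), with at most $128\cdot4^l$ triples at level $l$. Together with the data, a record determines $J,\hat u,\hat v$. The sum of $j-l$ over a record is at most $57\cdot4^j\le N$. Choosing the samples, the levels and the types in turn shows that there are at most
$$5^m\binom{N+m}{m}^2\le\Lambda^{3m}$$
records. We require the following two properties.

**(E1)** For every record, fewer than $20m$ unrecorded samples violate
$$\langle\hat u,T_k\rangle^2\le\ell\sum_i\hat u_i^2T_{ik}^2$$
or the analogous inequality for $\hat v$.

**(E2)** Consider any record with $|J|\le400\cdot4^jh$, any $\beta\in\mathcal B_h$, and any multisets $\mathcal I_P,\mathcal I_Q$ of $m$ elements from $P,Q$ respectively. Fewer than $20m$ unrecorded samples satisfy, for both $G=P$ and $G=Q$,
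$$H_k\cap J\cap G\ne\emptyset\quad\text{or}\quad\frac1m\sum_{i\in\mathcal I_G}q_{ik}^\beta>\alpha/2.\tag{11}$$

For (E1), fix a record. Condition on all magnitudes and on the signs of the recorded samples. This fixes $\hat u,\hat v$. By Hoeffding's inequality, the other samples violate the condition independently, each with probability at most $4e^{-\ell/2}\le\Lambda^{-3/2}$.

For (E2), fix a record, $\beta$ and the multisets. Condition only on the recorded samples, which fixes $J$. By (2) and Markov's inequality, for each $G$ the event (11) has probability at most
$$\frac{64h|J|}N+\frac{128}{N\alpha}\lesssim\frac{h^2+\ell K}{\Lambda}.$$
This is at most $\Lambda^{-3/4}$, because $K\le\Lambda^{1/100}$ and $\Lambda$ is large. The events for $P$ and $Q$ involve disjoint sets of sources, so both occur with probability at most $\Lambda^{-3/2}$. Different samples are again independent.

In either case the expected count is at most $N\Lambda^{-3/2}\le m\Lambda^{-9/20}$. By (F1), it reaches $20m$ with probability at most $\Lambda^{-9m}$. By (5), there are at most $\Lambda^{7m}$ choices to consider. Summing $2\Lambda_j^{-2m}$ over all $j$ and $m$ gives at most $e^{-\sqrt K}$. Assume from now on that (E1) and (E2) hold for all $j,m$, and that $\mathcal E$ holds.

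*Step 3: counting at one level.* Put $\mu_k=\min(|f_k|,|g_k|)$. Use the greedy record at the end of level $j$, and let $m$ be the least integer that is at least $m_j$ and satisfies (10).

Among the samples with $\mu_k>\theta$, discard those that are recorded, are not $h$-good, or violate the inequalities in (E1). This discards at most $22m$ samples.

Let $\pi_i=\hat u_i^2/\|\hat u\|^2$, or let $\pi$ be any distribution on $P$ if $\hat u=0$. Consider a remaining sample with $H_k\cap J\cap P=\emptyset$. The stopping rule and (8) give $|\langle\hat u,T_k\rangle|>\theta/2$. Then (E1) and (7) give
$$\sum_i\pi_iq_{ik}^{\,b^h}>\alpha.$$
Draw $m$ indices independently from $\pi$ to form $\mathcal I_P$. The values $q_{ik}^{\,b^h}$ lie in $[0,1/h]$. By Chebyshev's inequality, their average over $\mathcal I_P$ is at most $\alpha/2$ with probability at most
$$\frac4{hm\alpha}=\frac{64\ell K4^j}{hm}\le\frac14.$$
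Form $\mathcal I_Q$ in the same way from $\hat v$. Each remaining sample satisfies (11) on both sides, with $\beta=b^h$, with probability at least $1/2$. So some choice of the two multisets works for at least half of them. By (E2), at most $40m$ samples remain. We conclude that
$$\#\{k:\mu_k>\theta_j\}\le62\big(m_j+4^j\Lambda_j^{-1/20}+\sqrt K+1\big).$$

*Step 4: summing over levels.* Delete the $\lceil124\sqrt K\rceil$ samples with the largest $\mu_k$. Since $|f_kg_k|\le\tau$, they contribute $O(\sqrt\tau)$ to the sum in the lemma. For the other samples, the last bound holds without the terms $\sqrt K+1$.

The last level has $\theta_j^2\le K^{100}/N$. If there are no levels, then $\mu_k^2\le\tau\le K^{100}/N$ for all $k$. In both cases, (9) gives
$$\sum_{k\in I\text{ undeleted}}\mu_k^2\le\frac{K^{100}|I|}N+248\,\tau\sum_j\big(4^{-j}m_j+\Lambda_j^{-1/20}\big)\lesssim\frac{K^{100}|I|}N+\tau.$$
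Finally, $|f_kg_k|\le\mu_k(f_k^2+g_k^2)^{1/2}$ and $\sum_k(f_k^2+g_k^2)\le2\|Z(a)\|^2$. Cauchy–Schwarz completes the proof. ∎

For the other two ranges, put
$$\lambda=\sqrt K/N,\qquad\bar\lambda=K^{300}/N,\qquad\rho=2K^{-3/4},\qquad\psi(w)=\min(w,\bar\lambda)\mathbf 1\{w>\lambda\}.$$

**Lemma 8 (Intermediate products).** *Let $\xi_k,\zeta_k$, $k\in[N]$, be mutually independent random vectors of dimension at most $\nu$. Suppose that their squared norms are at most $\rho$ and their second-moment matrices are at most $(128/N)I$. For $y\ge1$, with probability $1-O(e^{-y})$,*
$$\sup_{\|u\|,\|v\|\le2}\sum_k\psi\big(|\langle u,\xi_k\rangle\langle v,\zeta_k\rangle|\big)\lesssim\sqrt\tau+y\min(\bar\lambda,\rho).$$

*Proof.* Write $w_k=|\langle u,\xi_k\rangle\langle v,\zeta_k\rangle|\le4\rho$. Let $\lambda_*$ range over the numbers $\lambda K^{l/8}\le\min(\bar\lambda,4\rho)$, for integers $l\ge0$. There are at most $2400$ of them. Put $\lambda'=\min(K^{1/8}\lambda_*,\bar\lambda,4\rho)$. Then
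$$\psi(w_k)\le\sum_{\lambda_*}\min(w_k,\lambda')\mathbf 1\{w_k>\lambda_*\}.$$
It suffices to treat one $\lambda_*$. By symmetry, we need only consider those $k$ with $w_k>\lambda_*$ and $|\langle u,\xi_k\rangle|>\sqrt{\lambda_*}$.

Start from $\hat u=0$. While some $|\langle u-\hat u,\xi_k\rangle|$ exceeds $\sqrt{\lambda_*}/2$, add $\pm\frac{\sqrt{\lambda_*}}{2\rho}\xi_k$ to $\hat u$, with the sign of the inner product. Each step lowers $\|u-\hat u\|^2$ by at least $\lambda_*/(4\rho)$. The process stops after at most $m=\lfloor16\rho/\lambda_*\rfloor$ steps, with $\|\hat u\|\le4$.

The vector $\hat u$ is described by a signed multiset of samples. Since $N/m\le K^{301}$, the number of such multisets is at most $\binom{2N+m}m\le e^{O(m\log K)}$.

For the indices under consideration, $|\langle\hat u,\xi_k\rangle\langle v,\zeta_k\rangle|\ge w_k/2$. Hence
$$\min(w_k,\lambda')\le\varphi(\langle\hat u,\xi_k\rangle\langle v,\zeta_k\rangle),\qquad\varphi(w):=\min\big((4|w|-\lambda_*)_+,\lambda'\big)\le\frac{4w^2}{\lambda_*}.$$

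Fix a signed multiset and condition on the samples in it, assuming $\|\hat u\|\le4$. These samples contribute at most $m\lambda'$. Apply (F2) to the others, with $Y_k=\langle\hat u,\xi_k\rangle\zeta_k$. By independence, the first term in (F2) is $O(1/(N\lambda_*))=O(\sqrt\tau)$. The second is $O(\sqrt{\nu/N})=O(\sqrt\tau)$.

After a union bound over the multisets, the total is $O(\sqrt\tau+\lambda'y+\lambda'm\log K)$. Finally, $\lambda'm\log K\le32K^{-5/8}\log K\lesssim\sqrt\tau$. ∎

To apply this lemma, we separate the large and small coordinates of each sample. For a fixed $\beta\in\mathcal B_K$, define
$$H_k=\{i:\beta_i=K,\ a_i(K)^2s_{ik}^2>\tau\},\qquad T_{ik}=a_i(\beta_i)s_{ik}\mathbf 1\{a_i(\beta_i)^2s_{ik}^2\le1/\beta_i\}.$$
Define two vectors in $\mathbb R^{2n}$, whose coordinates $i$ and $n+i$ belong to source $i$:
$$\xi_k=(\sqrt\tau\,\mathbf 1_{H_k},T_k),\qquad\hat z_k(a)=\frac{((a\circ s_k)_{H_k},T_k)}{\sqrt{1+K\|a\circ s_k\|^2}}.$$
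By (2), $\Pr(i\in H_k)\le64K/N\le1/n$ and $\mathbb ET_{ik}^2\le64/N$. Independence and symmetry then give
$$\mathbb E\,\xi_k\xi_k^T\preceq(128/N)I.\tag{12}$$

For $U=(u,u')\in\mathbb R^{2n}$, let $U^\pm=(|u|,\pm u')$, with absolute values taken coordinatewise. Put $F_k(U)=\max_\pm|\langle U^\pm,\xi_k\rangle|$. For every $a$ we have $|\langle U,\hat z_k(a)\rangle|\le F_k(U)$ and $\|\hat z_k(a)\|\le\|\xi_k\|$. For $U,V$ supported on disjoint sets of sources, write
$$Y_k(a)=\langle U,\hat z_k(a)\rangle\langle V,\hat z_k(a)\rangle,\qquad e_k=F_k(U)F_k(V)\ge|Y_k(a)|.$$
Let $\mathcal G$ be the set of points of $\nu^{-1/2}\mathbb Z^{2n}$ of norm at most $2$. Then
$$|\mathcal G|\le e^{4\nu}\Big(\sum_{l\in\mathbb Z}e^{-l^2}\Big)^{2n}\le e^{5\nu}.$$

**Lemma 9 (Small products).** *With probability at least $1-2e^{-\nu}$, for all $\beta\in\mathcal B_K$ and all $U,V\in\mathcal G$ supported on disjoint sets of sources,*
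$$\sum_{k:\,e_k\le\lambda}e_k^2\lesssim\frac1N,\qquad\sup_a\Big|\sum_{k:\,e_k\le\lambda}Y_k(a)\Big|\lesssim\sqrt\tau.$$

*Proof.* There are at most $e^{11\nu}$ triples $(\beta,U,V)$. Fix one.

Independence and (12) give $\mathbb Ee_k^2\lesssim N^{-2}$. So $\sum_k\min(e_k^2/\lambda^2,1)$ has mean $O(\nu)$. By (F1), it is $O(\nu)$ except with probability $e^{-12\nu}$. Since $\nu\lambda^2=1/N$, this proves the first bound.

In sample $k$, flip the signs of all sources on which $U$ is supported. This preserves the law of the data and the value of $e_k$, and it negates $Y_k(a)$ for every $a$. We may therefore insert independent signs $\sigma_k$ in the second sum. Each $Y_k$ is a ratio of quadratics in $a$. Applying (F3) with $y=12\nu$, together with the first bound, gives $O(\sqrt{\nu/N})=O(\sqrt\tau)$. A union bound finishes the proof. ∎

**Proof of Proposition 3.** Fix a partition $(P,Q)$. For each $\beta\in\mathcal B_K$, consider the restrictions of $\xi_k$ to the sources in $P$ and in $Q$. Replace either restriction by zero if its squared norm exceeds $\rho$. Apply Lemma 8 to these vectors with $y=K^{1/4}+Ne^{-K/2}$, noting that
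$$y\min(\bar\lambda,\rho)\le2K^{-1/2}+K^{300}e^{-K/2}\lesssim\sqrt\tau.$$
Each $e_k$ is a maximum of four products of the kind considered there. By (5), with probability $1-O(e^{-K^{1/4}})$, all $\beta\in\mathcal B_K$ and all $U,V\in\mathcal G$ supported on $P,Q$ respectively satisfy
$$\sum_{k:\,\|\xi_k\|^2\le\rho}\psi(e_k)\lesssim\sqrt\tau.\tag{13}$$

Call the partition *regular* if this event and the event of Lemma 7 both hold. By Markov's inequality, at most a $\sqrt\tau$ fraction of all partitions are irregular, except with probability $O(\sqrt K\,e^{-K^{1/4}})$. Assume this, together with $\mathcal E$ and the conclusion of Lemma 9. The total failure probability is within the stated bound.

Fix $a$, $\eta$, a regular partition, and $u,v$ as in (4). Take $\beta=(b_i)_{i\le n}$, which belongs to $\mathcal B_K$. Let $I$ consist of the samples that are not $K$-good or have $\max(f_k^2,g_k^2)>K^{101}/N$. Then
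$$|I|\le(1+2\|Z(a)\|^2)N/K^{101}.$$
Lemma 7 therefore gives
$$\sum_{k\in I}|f_kg_k|\lesssim\sqrt\tau\,(1+\|Z(a)\|^2).\tag{14}$$

For $k\notin I$, condition (6) implies $\|\xi_k\|^2\le\rho$, and $T_{ik}=\bar a_is_{ik}$ for every $i\notin H_k$. Thus
$$f_k=\langle U_0,\hat z_k(a)\rangle,\qquad g_k=\langle V_0,\hat z_k(a)\rangle,$$
where $U_0=(u,u')$, $V_0=(v,v')$, and $u',v'$ are as in the proof of Lemma 7.

Round every coordinate of $U_0$ and $V_0$, independently and without bias, to an adjacent multiple of $\nu^{-1/2}$. Zero coordinates stay zero. The resulting vectors $U,V$ have norm at most $\sqrt2+\sqrt{2n/\nu}\le2$, so they lie in $\mathcal G$. Write $\mathbb E_r$ for expectation over the rounding. For $k\notin I$,
$$\mathbb E_rY_k(a)=f_kg_k,\qquad\mathbb E_rY_k(a)^2\le(K^{101}/N+1/\nu)^2\le4K^{202}/N^2.$$
Since $(|w|-\bar\lambda)_+\le w^2/\bar\lambda$, it follows that
$$\mathbb E_r\sum_{k\notin I}(|Y_k(a)|-\bar\lambda)_+\le4K^{-98}.\tag{15}$$

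For every outcome of the rounding, splitting according to whether $e_k\le\lambda$ gives
$$\begin{aligned}\Big|\sum_{k\notin I}(1+\eta_k)Y_k(a)\Big|\le{}&\Big|\sum_{k:\,e_k\le\lambda}Y_k(a)\Big|+\lambda|I|+\|\eta\|\Big(\sum_{k:\,e_k\le\lambda}e_k^2\Big)^{1/2}\\&+2\sum_{k\notin I}\psi(e_k)+2\sum_{k\notin I}(|Y_k(a)|-\bar\lambda)_+.\end{aligned}$$
Take expectations, and use Lemma 9, the bound on $|I|$, and (13)–(15). We obtain
$$\Big|\sum_k(1+\eta_k)f_kg_k\Big|\lesssim\sqrt\tau\,(1+\|Z(a)\|^2)+\|\eta\|/\sqrt N.$$

This bounds the norm of the $P\times Q$ block of $W=\sum_k(1+\eta_k)z_k(a)z_k(a)^T$ for every regular partition. For an irregular partition, the block has norm at most $2\|Z(a)\|^2$. Finally, $\operatorname{off}(W)$ is four times the average of these blocks, padded with zeros, over all partitions. The irregular partitions contribute at most $8\sqrt\tau\|Z(a)\|^2$, and the proposition follows. ∎
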